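# Beyond the Best Mixture: When Prompt Routing with Feedback Beats the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Diversity-aware routing among generative models is usually benchmarked against the best mixture of the models. The data produced by a fixed mixture carry a sampling error of order $1/T$ in Joint Kernel Distance (JKD). We show when a router can cancel this error, although it chooses each model before seeing the output and discards nothing. Throughout, prompts are i.i.d. from a known distribution and the horizon $T$ is known.

First, suppose the models are known and the reference is a mixture of them with weights bounded below. For arbitrary normalized kernels, our router is within a factor $O(\log T)$ of the best router on every such instance. We also give a necessary and sufficient condition for a JKD of $o(1/T)$.

Second, suppose the output features are finite-dimensional and the reference mean lies uniformly inside the convex hull of the model means. The models may then be unknown, subject to a regularity condition. For prompt kernels with eigenvalues $\lambda_j$ and flat eigenspaces, and a nondegenerate reference, the optimal JKD is $\Theta(T^{-2}\sum_j\min\{j,T\}\lambda_j)$. For the Gaussian kernel on bounded prompts it is $\Theta(T^{-2})$.

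## 1 Introduction

A service with access to several generative models must decide which one answers each prompt. Jafari & Farnia (2026) pointed out that the diversity of the resulting data is a property of the whole collection. They introduced joint prompt–output kernel scores, JKD and Joint-RKE, and proposed learning a prompt-dependent mixture of the models. Mixtures are also the benchmark in the prompt-free theory (Rezaei et al., 2025; Dibaei Nia & Farnia, 2026).

This leaves a basic question open: *how good can the score of the generated collection be?* A mixture makes its choices independently, so it never repairs a chance imbalance in its earlier outputs. Even a mixture equal to the reference distribution has empirical JKD of order $1/T$.

There are two obstacles to doing better. Every attempted repair is itself a random generation and adds noise. Moreover, $G$ models offer only $G-1$ directions of control, while the error lives in an infinite-dimensional space. Prompts can remove the second obstacle, because the directions of control change with the prompt. We show that the first can then be overcome as well.

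For i.i.d. prompts with a known distribution and horizon, our contributions are:

- **A router that is nearly optimal instance by instance.** With known models and a reference that is an interior mixture, it is within $O(\log T)$ of every router, including those that see all prompts in advance (Theorem 1).
- **An exact criterion for beating $1/T$** in the same setting. Two models can suffice even with infinite-dimensional output features.
- **Sharp rates with unknown models.** For finite-dimensional output features, under interiority, regularity and nondegeneracy conditions, we prove matching bounds for several kernel families with no logarithmic gap (Theorems 2 and 3).

## 2 Related Works

**Selection of generative models.** PAK-UCB (Hu et al., 2025) routes prompts by fidelity. Jafari & Farnia (2026) prove a square-root regret bound for a phased variant of DAK-UCB, in which each model has its own diversity reward. Mixture-UCB (Rezaei et al., 2025) and Mixture-Greedy (Dibaei Nia & Farnia, 2026) approach the best prompt-free mixture at rate $\widetilde O(T^{-1/2})$. Gong et al. (2026) fit input-dependent mixtures offline. These works do not need our assumptions on the reference, and they do not aim to outperform the best mixture.

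**Herding, thinning and balancing.** Herding beats Monte Carlo in finite dimension by choosing the sample points (Chen et al., 2010; Bach et al., 2012). Kernel thinning discards points (Dwivedi & Mackey, 2024; Carrell et al., 2025). Online vector balancing signs a vector after seeing it (Alweiss et al., 2021; Kulkarni et al., 2024). A router controls only the law of its next increment. In finite dimension, fast convergence under such control goes back to the biased coin of Efron (1971); see also Mannor & Perchet (2013).

**Ideas we borrow.** Re-optimizing on a halving schedule appears in revenue management (Jasin & Kumar, 2012). Repeated clipping is used for Kashin representations (Lyubarskii & Vershynin, 2010). The auxiliary feature map for Theorem 3(c) plays the role of the square-root kernel in kernel thinning. The last step of Theorem 2 is the eigenvalue bound of Micchelli & Wahba (1981).

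## 3 Preliminaries

### 3.1 Notations and Definitions

The prompt and output kernels $k_{\mathcal T},k_{\mathcal X}$ have feature maps $\psi,\varphi$ into separable Hilbert spaces, with $\|\psi\|=1$ and $\|\varphi\|\le1$. There are $G$ models $P_g(\cdot|t)$ and a reference $Q(\cdot|t)$.

In round $i\le T$, an independent prompt $t_i\sim P$ arrives and the router chooses $g_i$. It then observes an output $x_i\sim P_{g_i}(\cdot|t_i)$ and a reference output $y_i\sim Q(\cdot|t_i)$, drawn independently.

Write $\omega=(t,y)\sim P\cdot Q$ and define
$$\mu(t)=\mathbb E_{Q(\cdot|t)}\varphi,\qquad b_g(t)=\mathbb E_{P_g(\cdot|t)}\varphi-\mu(t),\qquad \xi(t,y)=\psi(t)\otimes(\varphi(y)-\mu(t)).$$
The average and the smallest reference variance are
$$\sigma^2=\mathbb E\|\xi(\omega)\|^2,\qquad v=\operatorname*{ess\,inf}_t\,\mathbb E\big[\|\xi(\omega)\|^2\mid t\big].$$

A *mixture* is a measurable map $\alpha$ from prompts to the simplex $\Delta_G$. For any bounded map $u$ from prompts to $\mathbb R^G$, let $\|u\|_\infty=\sup_{t,g}|u_g(t)|$ and
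$$z(u)=\mathbb E_t\Big[\psi(t)\otimes\sum_g u_g(t)b_g(t)\Big].$$

### 3.2 Kernel-based Scores of Routed Data

The population JKD between a mixture $\alpha$ and $Q$ is $\|z(\alpha)\|^2$. The JKD between the generated data and the reference data is
$$J_T=\frac{\|S_T\|^2}{T^2},\qquad S_T=\sum_{i\le T}Z_i,\qquad Z_i=\psi(t_i)\otimes(\varphi(x_i)-\varphi(y_i)).$$
Under a fixed mixture the $Z_i$ are i.i.d., so $\mathbb EJ_T\ge\sigma^2/T$.

Let $\mathrm{OPT}_T$ be the infimum of $\mathbb EJ_T$ over all randomized routers that know the instance and **see the entire prompt sequence in advance**.

## 4 Mixture Routing with Feedback

### 4.1 The Router

Let $\hat z$ denote $z$ with estimates $\hat b_g$ in place of $b_g$. The margin $\rho$ and the cells in Step 1 are defined in Section 4.3.

> **Algorithm 1: Feedback-Mixture**
>
> 1. If the models are known, set $n_0=0$ and $\hat b_g=b_g$. Otherwise, route $n_0=\lfloor\rho T/8\rfloor$ prompts uniformly at random. Let $\hat b_g(t)$ average $\varphi(x_i)-\varphi(y_i)$ over the rounds with $g_i=g$ and $t_i$ in the cell of $t$, or be zero if there are none.
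> 2. For $k=1,2,\dots$, while $T_k\ge1$ rounds remain:
>    - Set $n_k=\lceil T_k/2\rceil$, and let $S$ be the sum of all $Z_i$ so far.
>    - Choose a mixture $\alpha_k$ minimizing $\|S+n_k\hat z(\alpha)\|^2$.
>    - Route the next $n_k$ prompts by drawing $g_i\sim\alpha_k(t_i)$.

The router solves at most $1+\log_2T$ convex quadratic problems, whose minima exist by weak compactness. Each new mixture is fitted to cancel the error already present in the data. The following guarantee needs no assumption on $Q$.

**Proposition 1.** *With known models and $F^*=\min_\alpha\|z(\alpha)\|^2$, Algorithm 1 satisfies $F^*\le\mathrm{OPT}_T\le\mathbb EJ_T\le F^*+8/T$.*

### 4.2 Instance Optimality for Arbitrary Kernels

**Assumption 1 (interior mixture).** For some $\gamma>0$ and all $t$, we have $Q(\cdot|t)=\sum_g\alpha^*_g(t)P_g(\cdot|t)$ with every $\alpha_g^*(t)\ge\gamma$.

Call $w(\omega,t)\in\mathbb R^G$ *$s$-admissible* if $|w_g|\le s$ and $\mathbb E_\omega w_g(\omega,t)^2\le s$ for all $g,t$. Define the nonincreasing function
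$$\mathcal E(s)=\inf_{w\ s\text{-admissible}}\mathbb E_\omega\big\|\xi(\omega)-z(w(\omega,\cdot))\big\|^2\le\sigma^2 .$$
It measures how much of one round's noise cannot be cancelled in $s$ further rounds.

**Theorem 1.** *Let Assumption 1 hold and let the models be known.*

*(a) We have $T^2\,\mathrm{OPT}_T\ge\max\{\sigma^2,\frac13\int_0^T\mathcal E\}$. For a universal constant $C$, Algorithm 1 satisfies*
$$\mathbb EJ_T\le\frac{C}{\gamma^4T^2}\Big(\sigma^2+\log(2T)\int_0^T\mathcal E(s)\,ds\Big)\le\frac{5C\log(2T)}{\gamma^4}\,\mathrm{OPT}_T.$$

*(b) The following are equivalent:*

1. *$\mathrm{OPT}_T=o(1/T)$.*
2. *Algorithm 1 has $\mathbb EJ_T=o(1/T)$.*
3. *If $F$ is in the RKHS of $k_{\mathcal T}k_{\mathcal X}$ and all models give $F(t,\cdot)$ the same mean for almost every $t$, then $F(t,y)$ is almost surely a function of $t$ alone.*

### 4.3 Sharp Rates with Unknown Models

**Assumption 2 (interior mean).** All differences $\varphi(x)-\varphi(y)$ lie in a subspace $\mathcal Y\neq\{0\}$. For a known $\rho\in(0,1]$ and every $t$, the convex hull of $b_1(t),\dots,b_G(t)$ contains the centered ball of radius $\rho$ in $\mathcal Y$.

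This forces $\dim\mathcal Y<G$. It describes, for example, a categorical attribute on which the models have complementary biases.

**Assumption 3 (regularity).** The router knows a finite partition of the prompts into cells of probability at least $p$. On each cell, the values of each $b_g$ have diameter at most $\rho/16$.

On a compact prompt space, a known modulus of continuity gives such a partition after null cells are removed. An RKHS norm bound for a continuous kernel therefore suffices.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $k_{\mathcal T}$ on $L^2(P)$, with orthonormal eigenfunctions $e_j$. They sum to one. Set
$$\Lambda_T=\sum_j\min\{j,T\}\lambda_j,\qquad d_T=\sum_j\frac{T\lambda_j}{1+T\lambda_j}.$$
The effective dimension $d_T$ is always $o(T)$. Call the kernel *$\kappa$-flat* if each eigenspace $E$ with positive eigenvalue satisfies $\sum_{e_j\in E}e_j(t)^2\le\kappa\dim E$ for all $t$.

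**Theorem 2.** *Every instance has $\mathrm{OPT}_T\ge v\Lambda_T/T^2$. If the prompts are discrete with orthonormal features, then $\mathrm{OPT}_T\ge v\,d_T/T^2$. Both bounds hold even if the router may write each $x_i$ itself before seeing $y_i$.*

**Theorem 3.** *Let Assumptions 2 and 3 hold, with the models and the reference distribution unknown. There is $C=C(\rho,G,p)$ such that Algorithm 1 satisfies:*

*(a) $\mathbb EJ_T\le C\,d_T/T^2$ for every prompt kernel.*

*(b) $\mathbb EJ_T\le C\kappa\,\Lambda_T/T^2$ if the prompt kernel is $\kappa$-flat.*

*(c) $\mathbb EJ_T\le CA^2/T^2$ if $k_{\mathcal T}(t,t')=\sum_jf_j(t)f_j(t')$ with $A=\sum_j\|f_j\|_\infty<\infty$.*

*(d) $\mathbb EJ_T\le C'\log(2T)\,\mathrm{OPT}_T$ if Assumption 1 also holds, where $C'=C'(\gamma,\rho,G,p)$.*

A constant fraction of the rounds is spent on exploration. This does not affect the rates, because later batches cancel the resulting bias. All proofs are in the appendices.

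## 5 Examples

**Standard prompt kernels.** Under Assumptions 2 and 3 with $v>0$, Theorems 2 and 3 determine the optimal rate in each case below. Every fixed mixture has $\mathbb EJ_T\ge v/T$.

| Prompts and kernel | Optimal $\mathbb EJ_T$ |
|---|---|
| Any distribution on a bounded subset of $\mathbb R^d$, Gaussian kernel | $\Theta(T^{-2})$ |
| Uniform on the $d$-torus, Matérn-$\nu$ kernel, $2\nu>d$ | $\Theta(T^{-2})$ |
| The same, $2\nu=d$ | $\Theta(T^{-2}\log T)$ |
| The same, $2\nu<d$ | $\Theta(T^{-1-2\nu/d})$ |
| Uniform on a sphere, any dot-product kernel | $\Theta(\Lambda_T/T^2)$ |
| Orthogonal topics with frequencies $\lambda_j$ | $\Theta(d_T/T^2)$ |

For the first row, rescale to unit bandwidth and take $f_\beta(t)=e^{-|t|^2/2}t^\beta/\sqrt{\beta!}$ over multi-indices $\beta$. If $|t|\le R$, then $A\le(\sum_nR^n/\sqrt{n!})^d<\infty$. The torus and the sphere are $1$-flat by symmetry, and the Matérn eigenvalues satisfy $\lambda_j\asymp j^{-1-2\nu/d}$.

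**Two models can cancel infinite-dimensional noise.** Take uniform prompts on $[0,1]$ with a Gaussian kernel, and outputs in $\{1,2,\dots\}$ with the equality kernel. Let $Q(x|t)=2^{-x}$. Partition the prompts into intervals $I_1,I_2,\dots$ of positive length. On $I_j$, let the two models be $Q\pm2^{-j-1}(\delta_j-\delta_{j+1})$.

If both models give $F$ the same means, then $F(t,j)=F(t,j+1)$ on $I_j$. By analyticity this holds for all $t$. Theorem 1 therefore gives $\mathbb EJ_T=o(1/T)$. With a single prompt, condition 3 fails for this $Q$ and any finite set of models.

**The Joint-RKE diversity score.** Suppose outputs are compared through an attribute with $M$ values, so that $\varphi(x)$ is a standard basis vector. Let $\psi$ be the feature map of $k_{\mathcal T}^2$, and use the constant reference feature $\varphi(y)=\mathbf 1/M$. By orthogonality, the empirical inverse Joint-RKE is
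$$\frac1{T^2}\sum_{i,j}k_{\mathcal T}(t_i,t_j)^2k_{\mathcal X}(x_i,x_j)^2=\frac1{MT^2}\sum_{i,j}k_{\mathcal T}(t_i,t_j)^2+J_T.$$
The first term on the right is a floor for every possible set of outputs. A mixture with exactly uniform attributes exceeds it by $(1-1/M)/T$ in expectation. Under Assumptions 2 and 3, with a Gaussian kernel on bounded prompts, Algorithm 1 exceeds it by $O(T^{-2})$.

## 6 Conclusion

When the reference is interior to what the models can produce, the best mixture can be suboptimal by a factor of order $T$. A logarithmic number of corrections recovers the optimal rate for the kernels in Section 5.

Our router needs the prompt distribution and the horizon, and the constants in the examples can grow quickly with the prompt dimension. We do not know whether the logarithm in Theorem 1 can be removed. We also leave open whether that theorem extends to unknown models with infinite-dimensional output features.

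## Appendix A. The Batch Recursion

Let $K$ be the last batch, so $n_K=1$ and $T_{K+1}=0$. The schedule satisfies
$$T_k\le2n_k,\qquad T_k\le2T_{k+1}+1,\qquad n_{k+1}\ge n_k/3\ \ (1\le k<K),\qquad\sum_{k\ge1}1/n_k\le4.$$
Identify batch $k$ with the interval $(T_{k+1},T_k]$, which has length $n_k$. For nonincreasing $f\ge0$ and $0<a\le1$, this gives
$$\sum_{k\ge1}n_kf(an_k)\le\int_0^Tf(as/2)\,ds\le\frac2a\int_0^Tf,\qquad n_0f(an_0)\le\frac1a\int_0^Tf.\tag{1}$$

Let $S^{(k)}$ be the sum of the $Z_i$ through batch $k$. Define the planned sum $R_k=S^{(k-1)}+n_k\hat z(\alpha_k)$, the bias $\epsilon_k=z(\alpha_k)-\hat z(\alpha_k)$, and the noise $N_k=\sum_{i\in\text{batch }k}(Z_i-z(\alpha_k))$. Then
$$S^{(k)}=R_k+n_k\epsilon_k+N_k.$$
This also holds for the exploration batch, with $\alpha_0$ uniform, $R_0=0$ and $\epsilon_0=z(\alpha_0)$. Given the past, $N_k$ is a centered i.i.d. sum.

For such a sum $N$ and a set $\mathcal C$, define
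$$\operatorname{res}(N,\mathcal C)=\inf\big\{\mathbb E\|N-c\|^2:\ c\in\mathcal C\text{ a.s.},\ \mathbb Ec=0\big\},$$
where $c$ is a function of the batch data. Write $\hat{\mathcal Z}=\{\hat z(\alpha):\alpha\text{ a mixture}\}$.

**Lemma 1.** *Let $1\le k<K$ and condition on the data before batch $k$. If $-n_k\epsilon_k-\mathcal C\subseteq n_{k+1}\hat{\mathcal Z}$, then*
$$\mathbb E\|R_{k+1}\|^2\le\|R_k\|^2+\operatorname{res}(N_k,\mathcal C).$$

*Proof.* The vector $R_{k+1}$ has least norm in $S^{(k)}+n_{k+1}\hat{\mathcal Z}$. This set contains $R_k+N_k-c$ for every $c\in\mathcal C$. For centered $c$, the cross term in $\|R_k+(N_k-c)\|^2$ has mean zero. ∎

**Proof of Proposition 1.** Every router has $\mathbb ES_T=Tz(\bar\alpha)$, where $\bar\alpha_g(t)=T^{-1}\sum_i\Pr(g_i=g\mid t_i=t)$. Jensen's inequality gives the lower bound.

Let $z^*=z(\alpha)$ for a minimizer of $\|z(\alpha)\|$, and let $q_k=n_1+\dots+n_k\ge T/2$. Convexity gives $\|S+nz^*\|^2/(q+n)\le\|S\|^2/q+nF^*$. Since $\mathbb E\|N_k\|^2\le4n_k$,
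$$\frac{\mathbb E\|S^{(k)}\|^2}{q_k}\le\frac{\mathbb E\|S^{(k-1)}\|^2}{q_{k-1}}+n_kF^*+\frac{4n_k}{q_k},$$
with the first term absent for $k=1$. Summing gives $\mathbb E\|S_T\|^2/T\le TF^*+8$. ∎

## Appendix B. Lower Bounds

**The lower bound in Theorem 1(a).** Fix a router, which may see all prompts. Write
$$S_T=\sum_j\xi(t_j,x_j)-\sum_j\xi(\omega_j),\qquad\omega_j=(t_j,y_j).$$
The maps $\Pi_iX=\mathbb E[X|\omega_i]-\mathbb E[X|t_i]$ are orthogonal projections with mutually orthogonal ranges. Hence $\mathbb E\|S_T\|^2\ge\sum_i\mathbb E\|\Pi_iS_T\|^2$.

For $j\le i$, the pair $(t_j,x_j)$ is independent of $y_i$ given $t_i$, so $\Pi_i\xi(t_j,x_j)=0$. For $j>i$, set
$$w_{ij,g}(\omega_i,t)=\Pr(g_j=g\mid\omega_i,\ t_j=t)-\Pr(g_j=g\mid t_i,\ t_j=t).$$
Since $t_j$ is independent of $\omega_i$,
$$\Pi_iS_T=-\xi(\omega_i)+\sum_{j>i}z(w_{ij}(\omega_i,\cdot)).$$
The term $i=T$ alone gives $\mathbb E\|S_T\|^2\ge\sigma^2$.

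We have $|w_{ij,g}|\le1$. Bessel's inequality for the indicator of $\{g_j=g\}$, conditionally on $t_j=t$, gives $\sum_{i<j}\mathbb E_\omega w_{ij,g}(\omega,t)^2\le1/4$ for almost every $t$.

Use the batch schedule with $n_0=0$, and for batch $k$ let
$$w=\frac1{n_k}\sum_{i\in\text{batch }k}\ \sum_{j>i}w_{ij}.$$
At most $T_k$ values of $j$ occur. Thus $|w_g|\le T_k$. Cauchy–Schwarz over $i$ and the triangle inequality over $j$ give
$$\big(\mathbb E_\omega w_g(\omega,t)^2\big)^{1/2}\le\frac{T_k}{2\sqrt{n_k}}\le\sqrt{T_k}.$$
So $w$ is $T_k$-admissible after a change on a null set. By convexity, batch $k$ contributes at least $n_k\mathcal E(T_k)$. Therefore
$$\mathbb E\|S_T\|^2\ge\sum_kn_k\mathcal E(T_k)\ge\int_0^T\mathcal E(2s+1)\,ds\ge\frac12\int_1^T\mathcal E.$$
Combining this with $\mathbb E\|S_T\|^2\ge\sigma^2\ge\int_0^1\mathcal E$ proves the bound. ∎

**Proof of Theorem 2.** Condition on all prompts $\mathbf t$. The $y_i$ are then independent, so
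$$\mathbb E\|S_T\|^2\ge\sum_i\mathbb E\big\|\mathbb E[S_T|\mathbf t,y_i]-\mathbb E[S_T|\mathbf t]\big\|^2.$$
Only outputs after round $i$ can depend on $y_i$. The $i$th difference is therefore $-\xi(\omega_i)$ plus a vector of the form $\sum_{j>i}\psi(t_j)\otimes h_j$. Projecting away such vectors gives
$$\mathbb E\|S_T\|^2\ge v\sum_i\mathbb E\operatorname{dist}^2\big(\psi(t_i),\operatorname{span}\{\psi(t_j):j>i\}\big).$$
The span is independent of $t_i$ and has dimension at most $n=T-i$. By the variational characterization of eigenvalues, the expected squared distance is at least $\sum_{j>n}\lambda_j$. Summing over $0\le n<T$ gives $\Lambda_T$.

For orthonormal features, the expected squared distance equals $\sum_j\lambda_j(1-\lambda_j)^n$. Its sum over $n$ is $\sum_j(1-(1-\lambda_j)^T)\ge d_T$. ∎

## Appendix C. Analysis for Arbitrary Kernels

We use Bernstein's inequality (Boucheron et al., 2013). A sum of independent centered variables bounded by $B$, with total variance at most $V$, exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2V+2Bx/3))$.

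**Lemma 2.** *Let Assumption 1 hold, and let $N$ be the noise of $n$ rounds of any mixture. For $0<\eta\le1$,*
$$\operatorname{res}\big(N,\{z(u):\|u\|_\infty\le\eta n\}\big)\le\frac{8n}\gamma\,\mathcal E\Big(\frac{\gamma\eta^2n}{114\log(2n)}\Big)+\frac{\sigma^2\eta^2}{\gamma^2n}.$$

*Proof.* Let $s$ be the displayed argument of $\mathcal E$. Take an $s$-admissible $w$, with residual $r(\omega)=\xi(\omega)-z(w(\omega,\cdot))$. Let $U(t)$ be the centered version of
$$\sum_i\big[w((t_i,x_i),t)-w((t_i,y_i),t)\big].$$
Then $N-z(U)$ is the centered version of $\sum_i[r(t_i,x_i)-r(t_i,y_i)]$. The law of $(t_i,x_i)$ is at most $\gamma^{-1}P\cdot Q$, so
$$\mathbb E\|N-z(U)\|^2\le\frac{4n}\gamma\,\mathbb E\|r(\omega)\|^2.$$

Similarly, $U_g(t)$ has variance at most $4ns/\gamma$ and summands bounded by $4s$. Put $\tau=\eta n/2$ and $\ell=19s/(\gamma\eta)$, so that $\tau/\ell=3\log(2n)\ge2$. Bernstein's inequality gives $\Pr(|U_g(t)|>x)\le2e^{-x/\ell}$ for $x\ge\tau$. Hence
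$$\mathbb E(|U_g(t)|-\tau)_+^2\le4\ell^2e^{-\tau/\ell}\le\frac{\eta^2}{32n}.$$

Clip each $U_g(t)$ to $[-\tau,\tau]$ and subtract its mean. The result $u$ is centered, satisfies $\|u\|_\infty\le\eta n$, and has $\mathbb E(U_g(t)-u_g(t))^2\le\eta^2/(32n)$.

By Assumption 1 and Jensen's inequality, $\gamma\sum_g\mathbb E_t\|b_g(t)\|^2\le\sigma^2$. Also $G\le1/\gamma$. Cauchy–Schwarz now gives $\mathbb E\|z(U-u)\|^2\le\sigma^2\eta^2/(32\gamma^2n)$. Combine the two errors using $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, and take the infimum over $w$. ∎

**The upper bound in Theorem 1(a).** If $\|u\|_\infty\le\gamma/2$, then $\alpha=(1-\sum_gu_g)\alpha^*+u$ is a mixture. It has $z(\alpha)=z(u)$, because $\sum_g\alpha_g^*b_g=0$.

Since $n_{k+1}\ge n_k/3$ and $\epsilon_k=0$, Lemma 1 applies to the set in Lemma 2 with $\eta=\gamma/6$. Moreover, $R_1=0$, $S_T=R_K+N_K$ and $\mathbb E\|N_K\|^2\le2\sigma^2/\gamma$. With $a=\gamma^3/(4104\log(2T))$, inequality (1) gives
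$$\mathbb E\|S_T\|^2\le\frac{3\sigma^2}\gamma+\frac8\gamma\int_0^T\mathcal E(as/2)\,ds\le\frac{3\sigma^2}\gamma+\frac{16}{\gamma a}\int_0^T\mathcal E.\tag{2}$$
The comparison with $\mathrm{OPT}_T$ follows from the lower bound. ∎

**Proof of Theorem 1(b).** Let $\mathcal V$ be the closure of $\{z(u):u\text{ bounded}\}$. We claim that $\mathcal E(\infty)=\mathbb E\operatorname{dist}^2(\xi,\mathcal V)$. The inequality "$\ge$" is immediate. For the reverse, approximate the projection of $\xi$ onto $\mathcal V$ in mean square by a function taking finitely many values $z(u)$. This gives a bounded $w$, which is admissible for large $s$.

If $\mathcal E(\infty)>0$, then $\mathrm{OPT}_T\ge\mathcal E(\infty)/(3T)$. If $\mathcal E(\infty)=0$, the first bound in (2) is $o(T)$ by dominated convergence, since $aT\to\infty$. So conditions 1 and 2 are each equivalent to $\xi\in\mathcal V$ almost surely.

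Finally, $F\perp\mathcal V$ exactly when $\langle F,\psi(t)\otimes b_g(t)\rangle=0$ for all $g$ and almost every $t$. As $Q$ is a mixture, this says that all models give $F(t,\cdot)$ the same mean. By separability, $\xi\in\mathcal V$ almost surely exactly when every such $F$ has $\langle F,\xi\rangle=F(t,y)-\mathbb E[F|t]=0$ almost surely. This is condition 3. ∎

## Appendix D. Analysis with Unknown Models

### D.1 Clipping without a logarithmic loss

An *$s$-frame* is a Hilbert-valued map $\chi$ on prompts with $\|\chi(t)\|^2\le s$ and $\mathbb E\chi\chi^\top\preceq I$. Its kernel $w(t,t')=\langle\chi(t),\chi(t')\rangle$ and its integral operator $W$ on $L^2(P)$ satisfy
$$|w|\le s,\qquad\mathbb E_tw(t,t')^2\le s,\qquad0\preceq W\preceq I.\tag{3}$$
Its residual is $r(t)=\psi(t)-\mathbb E_{t'}[w(t,t')\psi(t')]$. Let $\mathcal F(s)$ be the infimum of $\mathbb E\|r(t)\|^2$ over $s$-frames. For scalar $u$, write $\Psi u=\mathbb E_t[u(t)\psi(t)]$.

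We use the Efron–Stein inequality (Boucheron et al., 2013). If $X$ is a function of independent variables and $X^{(i)}$ does not depend on the $i$th, then $\operatorname{Var}X\le\sum_i\mathbb E(X-X^{(i)})^2$.

**Lemma 3.** *Let $(t_i,\zeta_i)_{i\le n}$ be i.i.d., with $t_i\sim P$ and $|\zeta_i|\le1$. Let $N$ be the centered version of $\sum_i\zeta_i\psi(t_i)$. For $0<\eta\le1$,*
$$\operatorname{res}\big(N,\{\Psi u:\|u\|_\infty\le\eta n\}\big)\le2n\sum_{l\ge0}32^{-l}\,\mathcal F\big(2^{-16}\eta^2n\,16^{-l}\big).$$

*Proof.* We clip repeatedly, passing each overflow to a coarser frame.

**Step 1: construction.** Set $s_l=2^{-16}\eta^2n16^{-l}$ and $\tau_l=\eta n2^{-l}/6$. Then $\sqrt{s_0s_l}\le\tau_l/4$. Fix $s_l$-frames with kernels $w_l$, operators $W_l$ and residuals $r_l$.

Let $\theta_l$ be the odd function with $\theta_l'(x)=\min\{1,(|x|/\tau_l-1)_+\}$. It vanishes on $[-\tau_l,\tau_l]$ and is $1$-Lipschitz. Its derivative is $\tau_l^{-1}$-Lipschitz, and $|x-\theta_l(x)|\le3\tau_l/2$.

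Let $V_0(t)$ be the centered version of $\sum_i\zeta_iw_0(t_i,t)$. Define, with expectations taken over the sample at each fixed $t$,
$$U_{l+1}=\theta_l(V_l)-\mathbb E\theta_l(V_l),\qquad V_{l+1}=W_{l+1}U_{l+1}.$$
All these functions are centered, and $|V_l-U_{l+1}|\le3\tau_l$. Hence, for any $L\ge1$, the function $u=\sum_{l<L}(V_l-U_{l+1})$ is centered and bounded by $\eta n$. It satisfies
$$N-\Psi u=(N-\Psi V_0)+\sum_{l=1}^{L-1}\mathbb E_t[U_l(t)r_l(t)]+\Psi U_L.\tag{4}$$

**Step 2: the influence of one sample.** Let $V_l^\circ$ be obtained by replacing $\zeta_1$ with $0$, keeping all centering constants fixed. Put
$$\delta_l=V_l-V_l^\circ,\qquad h_l=\theta_l(V_l)-\theta_l(V_l^\circ).$$
Condition on samples $2,\dots,n$, and write $\mathbb E_1$ for expectation over the first. With inner products in $L^2(P)$, we claim that for all $f$ and $t$,
$$\|\delta_l\|^2\le s_0,\qquad|\delta_l(t)|\le\sqrt{s_0s_l},\qquad\mathbb E_1\langle f,\delta_l\rangle^2\le4^l\|f\|^2,\qquad\mathbb E_1\delta_l(t)^2\le4^ls_l.\tag{5}$$
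For $l=0$, this follows from (3), since $\delta_0=\zeta_1w_0(t_1,\cdot)$.

Assume (5) at level $l$. Write $h_l=\theta_l'(V_l^\circ)\delta_l+\varrho$, where $|\varrho|\le\delta_l^2/(2\tau_l)$. The factor $\theta_l'(V_l^\circ)$ is bounded by one and does not depend on the first sample. By Cauchy–Schwarz,
$$\mathbb E_1\langle f,\varrho\rangle^2\le\frac{\mathbb E_1\big[\|\delta_l\|^2\,\|f\delta_l\|^2\big]}{4\tau_l^2}\le\frac{4^ls_0s_l}{4\tau_l^2}\|f\|^2\le4^l\|f\|^2.$$
Together with the third bound in (5), this gives
$$\mathbb E_1\langle f,h_l\rangle^2\le4^{l+1}\|f\|^2.\tag{6}$$
Now $\delta_{l+1}=W_{l+1}h_l$ and $|h_l|\le|\delta_l|$. The first two bounds of (5) at level $l+1$ follow from (3). The last two follow by applying (6) to $W_{l+1}f$ and to $w_{l+1}(\cdot,t)$.

**Step 3: the overflows shrink.** Let $H_0=n$. For $l\ge1$, let $H_l$ be the least constant with $\mathbb E\langle f,U_l\rangle^2\le H_l\|f\|^2$ for all deterministic $f$. By (3), $\mathbb EV_l(t)^2\le H_ls_l$ for every $l\ge0$.

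Since $|\delta_l|\le\tau_l/4$, the function $h_l$ is supported on
$$B=\{t:|V_l^\circ(t)|\ge3\tau_l/4\}\subseteq\{t:|V_l(t)|\ge\tau_l/2\}.$$
The set $B$ does not depend on the first sample, so (6) applies to $f\mathbf 1_B$. Efron–Stein, symmetry and Chebyshev's inequality give
$$\mathbb E\langle f,U_{l+1}\rangle^2\le n\,\mathbb E\langle f\mathbf 1_B,h_l\rangle^2\le n\,4^{l+1}\,\frac{4H_ls_l}{\tau_l^2}\,\|f\|^2=\frac{576}{2^{16}}H_l\|f\|^2.$$
Thus $H_l\le n\,64^{-l}$.

**Step 4: summation.** The first term of (4) is the centered version of $\sum_i\zeta_ir_0(t_i)$, so its second moment is at most $H_0\mathbb E\|r_0\|^2$. Expanding in an orthonormal basis, the term indexed by $l$ has second moment at most $H_l\mathbb E\|r_l\|^2$. The last has second moment at most $H_L$.

Apply $\|\sum_la_l\|^2\le\sum_l2^{l+1}\|a_l\|^2$, take the infimum over the frames, and let $L\to\infty$. ∎

### D.2 Proof of Theorem 3

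Below, $C$ depends only on $\rho,G,p$. Let $m=\dim\mathcal Y<G$ and
$$\mathcal U=\{\mathbb E_t[\psi(t)\otimes u(t)]:u(t)\in\mathcal Y,\ \|u(t)\|\le1\}.$$
This set is convex and symmetric.

**Estimation.** Let $\mathcal G$ be the event that $\|\hat b_g(t)-b_g(t)\|\le\rho/8$ for all $g,t$. There are at most $G/p$ cell–model pairs, and each has probability at least $p/G$ in an exploration round. Hoeffding's inequality, applied to their counts and then to the $m$ coordinates of their averages, gives $\Pr(\mathcal G^c)\le Ce^{-T/C}$. Since $\|S_T\|\le2T$, the event $\mathcal G^c$ contributes at most $C$ to $\mathbb E\|S_T\|^2$.

**Cancelling the bias.** On $\mathcal G$, every unit vector $e\in\mathcal Y$ has $\max_g\langle e,\hat b_g(t)\rangle\ge7\rho/8$. Hence $\hat{\mathcal Z}\supseteq\frac{7\rho}8\mathcal U$.

For $k\ge1$ we have $\epsilon_k\in\frac\rho8\mathcal U$, and $\frac\rho8+\frac\rho6=\frac13\cdot\frac{7\rho}8$. For $k=0$ we have $\epsilon_0\in2\mathcal U$, $n_0\le\rho T/8$ and $n_1\ge7T/16$. In both cases, for $k<K$,
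$$-n_k\epsilon_k-\mathcal C_k\subseteq n_{k+1}\hat{\mathcal Z},\qquad\text{where }\mathcal C_k=\tfrac{\rho n_k}6\,\mathcal U.$$

Lemma 1 therefore applies on $\mathcal G$ for $k\ge1$. For $k=0$, we have $\|R_1\|\le\|N_0-c\|$ on $\mathcal G$ for every $c\in\mathcal C_0$. Thus $\mathbb E[\mathbf 1_{\mathcal G}\|R_1\|^2]\le\operatorname{res}(N_0,\mathcal C_0)$. Finally, $\|S_T-R_K\|\le4$. We obtain
$$\mathbb E\|S_T\|^2\le C+2\sum_{k=0}^{K-1}\mathbb E\operatorname{res}(N_k,\mathcal C_k).\tag{7}$$

Apply Lemma 3 to each of the $m$ coordinates of $(\varphi(x_i)-\varphi(y_i))/2$, with $\eta=\rho/(12\sqrt m)$. The combined correction lies in $\mathcal C_k$. With $a=2^{-16}\eta^2$, inequalities (1) and (7) give
$$\mathbb E\|S_T\|^2\le C+16m\sum_{l\ge0}32^{-l}\,\frac{3\cdot16^l}{a}\int_0^T\mathcal F\le C\Big(1+\int_0^T\mathcal F\Big).$$
It remains to bound the integral. The additive $1$ is absorbed because $d_T\ge1/2$, $\kappa\Lambda_T\ge1$ and $A\ge1$.

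**(a)** Let $\Sigma=\mathbb E\psi\psi^\top$. The map $\chi=(\Sigma+s^{-1}I)^{-1/2}\psi$ is an $s$-frame with residual $(I+s\Sigma)^{-1}\psi$. Therefore $\mathcal F(s)\le\sum_j\lambda_j(1+s\lambda_j)^{-2}$, whose integral over $[0,T]$ is $d_T$.

**(b)** Take $\chi=(\sqrt{c_j}\,e_j)_j$, with weights $c_j\in[0,1]$ constant on each eigenspace. Fill the eigenspaces in decreasing order of eigenvalue until $\sum_jc_j=s/\kappa$ or all are full. Flatness makes $\chi$ an $s$-frame, and
$$\mathcal F(s)\le\sum_j\lambda_j(1-c_j)^2\le\sum_j\lambda_j(1-c_j)\le\sum_{j>s/\kappa}\lambda_j.$$
The integral is at most $\sum_j\min\{\kappa j,T\}\lambda_j\le\kappa\Lambda_T$.

**(c)** Set $\tilde\psi=(f_j/\sqrt{A\|f_j\|_\infty})_j$, omitting zero functions. Then $\|\tilde\psi\|\le1$. Use the frame from (a), built from $\tilde\psi$ and $\tilde\Sigma=\mathbb E\tilde\psi\tilde\psi^\top$. Its operator $W$ satisfies
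$$\mathcal F(s)\le\sum_j\|f_j-Wf_j\|^2=\sum_jA\|f_j\|_\infty\big[\tilde\Sigma(I+s\tilde\Sigma)^{-2}\big]_{jj}.$$
Since $\int_0^\infty\tilde\Sigma(I+s\tilde\Sigma)^{-2}ds\preceq I$, the integral is at most $A^2$.

**(d)** With $\eta=\rho/(12G)$, the set in Lemma 2 lies in $\mathcal C_k$, because $\|b_g\|\le2$. Using that lemma and (1) in (7) gives
$$\mathbb E\|S_T\|^2\le C'\Big(1+\log(2T)\int_0^T\mathcal E\Big).$$
Also $\sigma^2\ge\gamma\sum_g\mathbb E_t\|b_g(t)\|^2\ge\gamma\rho^2$. The lower bound of Theorem 1(a) completes the proof. ∎

## References

- R. Alweiss, Y. Liu, M. Sawhney. Discrepancy minimization via a self-balancing walk. STOC, 2021.
- F. Bach, S. Lacoste-Julien, G. Obozinski. On the equivalence between herding and conditional gradient algorithms. ICML, 2012.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi, L. Mackey. Low-rank thinning. ICML, 2025.
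- Y. Chen, M. Welling, A. Smola. Super-samples from kernel herding. UAI, 2010.
- B. Dibaei Nia, F. Farnia. Mixture-Greedy for online generative model selection. arXiv:2603.21716, 2026.
- R. Dwivedi, L. Mackey. Kernel thinning. JMLR, 2024.
- B. Efron. Forcing a sequential experiment to be balanced. Biometrika, 1971.
- S. Gong, B. He, X. Zhang. Optimal mixture-of-experts model averaging for conditional generative models. arXiv:2607.04360, 2026.
- X. Hu, H. Leung, F. Farnia. PAK-UCB contextual bandit. ICML, 2025.
- D. Jafari, F. Farnia. DAK-UCB: Diversity-aware prompt routing for LLMs and generative models. arXiv:2603.23140, 2026.
- S. Jasin, S. Kumar. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. Mathematics of Operations Research, 2012.
- J. Kulkarni, V. Reis, T. Rothvoss. Optimal online discrepancy minimization. STOC, 2024.
- Y. Lyubarskii, R. Vershynin. Uncertainty principles and vector quantization. IEEE Transactions on Information Theory, 2010.
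- S. Mannor, V. Perchet. Approachability, fast and slow. COLT, 2013.
- C. Micchelli, G. Wahba. Design problems for optimal surface interpolation. In *Approximation Theory and Applications*, 1981.
- P. Rezaei, F. Farnia, C. T. Li. Be more diverse than the most diverse. ICLR, 2025.
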